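# Pricing Distribution Shift for the Exact Historical Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulators expose privileged states that a deployed robot cannot observe. The Historical Information Bottleneck (HIB) of He et al. compresses the history $H$ into a representation $Z$ of the privileged state $S^p$ by minimizing $\alpha I(H;Z)-I(Z;S^p)$. Its guarantee assumes accurate modeling after every history, although the objective sees only a training average. We determine what this objective delivers when it is minimized exactly, without the reinforcement learning gradient, in finite environments with $n$ privileged states.

Under a shift of $\kappa$ nats in the history distribution, the modeling error in KL divergence is $O(\alpha(n+\kappa))$. This is tight for $n\ge2$, $\kappa\ge12$ and $\alpha(n+\kappa)\le1$.

For control, consider full-history encoders, horizon $T$ and returns in $[0,1]$. Suppose training gives each action probability at least $\rho$, and testing reweights the domain randomization by at most $C$. The best policy on the frozen representation then loses
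$$O\Big(T\sqrt{C\alpha\,(n+T\ln(1/\rho))}\Big)$$
against the best history-dependent policy. For $T\ge100$, $n\ge5$ and at least two actions, a construction matches this bound, capped at 1, within a factor $O(\log T)$. The factor is constant when $n$ and the number of actions are at least a fixed power of $T$.

Finally, we give an environment with step-dependent action sets in which a raw two-step window matches the teacher, while the bottleneck fails for every multiplier and every truncated window length.

## 1 Introduction

Robot controllers are often trained by reinforcement learning (RL) in simulators, where friction, mass and terrain can be read directly. After deployment these quantities must be inferred from past observations and actions. He et al. [1] treat this inference as an information bottleneck (IB) [2]: the encoder keeps what the history says about the privileged state and pays $\alpha$ for each nat it stores.

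Their Theorem 2 bounds the value discrepancy using a modeling error that is a *supremum* over histories. Their objective is an *average* over training histories, and it discards information on purpose. Improving the policy changes which histories occur, and so does changing the randomization. A change of measure covers the first effect only with a factor exponential in the horizon. This leaves open how small $\alpha$ must be, and which shifts the bottleneck tolerates.

In this paper, we answer both questions for exact minimizers of the objective in finite environments. The two shifts have very different prices. Poor exploration enters through the *logarithm* of a density ratio, while changed randomization enters through the density ratio itself.

We make three contributions.

1. We prove that the modeling error of a bottleneck encoder has an exponential tail. This gives the worst-case error $\Theta(\alpha(n+\kappa))$ under a shift of $\kappa\ge12$ nats, for $n\ge 2$ and $\alpha(n+\kappa)\le1$ (Theorems 1 and 3).
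2. For full-history encoders we bound the lost return, with no assumption on modeling accuracy, mixing or observability (Theorem 2). For $T\ge100$, $n\ge5$ and at least two actions, a lower bound matches it in $\alpha,n,T,\rho,C$ simultaneously, up to $O(\log T)$ (Theorem 4).
3. Allowing step-dependent action sets, we show that truncated windows admit no such guarantee, even against a raw two-step window (Theorem 5).

## 2 Related Work

**Control with Approximate Beliefs.** McAllester and Singh [3], François-Lavet et al. [4] and Subramanian et al. [5] convert an assumed representation error into lost return, as does [1]. The last step of our upper bound is an argument of this kind. Cai et al. [6] and Song et al. [7] study when privileged information helps learning. Kutay et al. [8] give upper and lower bounds for controllers with a fixed number of memory bits. We instead derive the error from the IB objective, on histories that training almost never visits.

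Finite windows are near-optimal under filter stability [9]. Feng and Meng [10] observe that a rolling estimator must know which data are about to leave its window. Theorem 5 uses a related effect in control.

**Optimality and Robustness of the Information Bottleneck.** Our starting point is the classical optimality conditions of rate–distortion theory [2, 11, 12]. Inequality (6) below is a conditional form of the link between IB and strong data processing [13]. We turn it into a tail bound by the method of mixtures, in the style of Kaufmann and Koolen [14].

A relative-entropy penalty for source mismatch is known in high-rate entropy-constrained quantization [15], and is the closest precedent for Theorem 1. Federici et al. [16] and Ruan et al. [17] study bottlenecks under shift in supervised learning. We know of no earlier matching bounds on the lost return in terms of the multiplier.

## 3 Preliminaries

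All sets are finite and logarithms are natural. As in [1], the state consists of a visible *local* state $s^l_t$ and a hidden *privileged* state $s^p_t$, which takes at most $n$ values. The pair is a controlled Markov chain over steps $t=1,\dots,T$. Transitions and action sets may depend on $t$. Rewards $r_t(s^l,s^p,a)\ge0$ satisfy $\sum_t\max r_t\le1$.

The history is $H_t=(s^l_1,a_1,\dots,a_{t-1},s^l_t)$. The posterior of $s^p_t$ given $H_t$ does not depend on the history-dependent policy in use.

**Definition 1 (Bottleneck encoder).** Let $(H,S)$ have law $P$, and let $\alpha>0$. A *bottleneck encoder* is a channel $f(z|h)$ that minimizes
$$\alpha I(H;Z)-I(Z;S)$$
over all channels with finite output. This is Eq. (10) of [1].

We write $b_h=P(S=\cdot\,|\,h)$ for the posterior, $y_z=P(S=\cdot\,|\,z)$ for the decoded posterior, and $q$ for the law of $Z$. Values of probability zero are deleted. Put
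$$W(h)=\sum_z q(z)e^{-\mathrm{KL}(b_h\|y_z)/\alpha}.$$
Bottleneck encoders exist, and each satisfies
$$f(z|h)=\frac{q(z)\,e^{-\mathrm{KL}(b_h\|y_z)/\alpha}}{W(h)},\tag{1}$$
$$\mathbb E\left[\frac{e^{-\mathrm{KL}(b_H\|y)/\alpha}}{W(H)}\right]\le1\qquad\text{for every distribution }y.\tag{2}$$
Appendix A.1 recalls the proof. In particular, the encoder depends on $h$ only through $b_h$.

Training data come from a history-dependent behavior policy. It is *$\rho$-exploratory* if it gives every action probability at least $\rho$ after every history. At each step we use a bottleneck encoder for the resulting law of $(H_t,s^p_t)$. A *local policy* has the form $\pi_t(a|s^l_t,z_t)$, where $z_t$ is drawn afresh from that encoder.

**Definition 2 (Randomization shift and gap).** A *$C$-shift* is a weight $w(s^p)\in[0,C]$ that is constant along every trajectory and satisfies $\mathbb E\,w(s_1^p)=1$. The test environment reweights the initial law by $w$. Let $V^*_w$ be the best test return of a history-dependent policy. Then
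$$\mathrm{Gap}=V^*_w-\max_{\text{local }\pi}V^\pi_w .$$

Changing the distribution of a friction parameter drawn once per episode, with density ratio at most $C$, is such a shift. The encoder stays frozen while the local policy may be tuned to the test environment, so the gap measures only what the representation has lost. The remaining distance from $V_w^*$ to the privileged teacher does not depend on the encoder.

## 4 Theoretical Analysis

### 4.1 Modeling Discrepancy under Shift

The IB objective has no hard budget of codewords. A rare history can receive its own codeword at a cost logarithmic in its rarity. The following theorem makes this quantitative.

**Theorem 1 (Exponential tail of the modeling error).** *If $S$ takes at most $n$ values, every bottleneck encoder satisfies, for every $z$,*
$$\mathbb E\left[\exp\Big(\frac{\mathrm{KL}(b_H\|y_z)}{2\alpha}\Big)\,\Big|\,Z=z\right]\le3^n .$$
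*Consequently, if $H$ is drawn from another law $P'$ with $\mathrm{KL}(P'\|P_H)\le\kappa$ and passed through the same encoder, then*
$$\mathbb E_{P'}\,\mathrm{KL}(b_H\|y_Z)\le2\alpha\,(n\ln3+\kappa).\tag{3}$$

Appendix A.2 contains the proof. Neither bound depends on the number of histories or on the smallest posterior probability.

### 4.2 Value Discrepancy under Shift

**Theorem 2 (Value discrepancy).** *For every environment, $\rho$-exploratory behavior policy, choice of full-history bottleneck encoders, and $C$-shift,*
$$\mathrm{Gap}\le2T\sqrt{C\alpha\,\big(n\ln3+T\ln(1/\rho)\big)}.$$

See Appendix A.3 for the proof. An encoder fitted to uniformly random actions therefore supports near-optimal control with a polynomially small multiplier. The encoder does not use the reward, so this holds for all rewards at once.

**Remark 1 (Small training error is not enough).** Consider a two-action environment that requires action 1 in each of the first $T-2$ steps. If the agent complies, a fair bit is shown at step $T-1$ and becomes the privileged state at step $T$. The agent is paid for repeating it. At all other times the privileged state is an independent fair bit.

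Under uniform actions, the constant encoder has zero rate and average KL error at most $2^{-(T-2)}\ln2$. Its gap is $1/2$. Thus Theorem 2 depends on the structure of the minimizer and cannot be deduced from its training error.

## 5 Lower-Bound Constructions

A lower bound cannot choose a bad encoder, because the objective chooses the encoder. We first identify signals that every minimizer suppresses, and then make the return depend on them repeatedly.

### 5.1 What Every Bottleneck Hides

Let the privileged state be $(j,\sigma)\in[m]\times\{\pm1\}$, and let $\bar b$ be the uniform law. For $x\in[0,1)$ and $\xi\in\{\pm1\}^m$, define
$$b_{x,\xi}(j,\sigma)=\frac{1+\sigma x\xi_j}{2m}.$$

**Lemma 1 (Hiding).** *Suppose all posteriors have full support and $P(b_H\ne\bar b)\le p$, where $0<p<1$. Take any bottleneck encoder with multiplier $\beta$. Let $f_{x,\xi}$ be the law that formula (1) assigns to the posterior $b_{x,\xi}$. If*
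$$0\le x\le R:=\min\Big\{\tfrac12,\ \sqrt{\beta\max\{m/4,\ \ln(1/p)/12\}}\Big\},\tag{4}$$
*then, for uniform $\xi$,*
$$\mathbb E_\xi\,\mathrm{TV}(f_{x,\xi},q)\le5p^{1/4}.$$

A signal is suppressed if it is spread over many coordinates or if it is rare. The lemma allows the other rare histories to carry strong signals, which the encoder may well keep.

**Theorem 3 (Tightness of the modeling discrepancy).** *For all $n\ge2$, $\kappa\ge12$ and $\alpha>0$, there are a law $P$ with at most $n$ privileged states and a law $P'$ with $\mathrm{KL}(P'\|P_H)=\kappa$ such that every bottleneck encoder has*
$$\mathbb E_{P'}\,\mathrm{KL}(b_H\|y_Z)\ge\tfrac1{192}\min\{1,\alpha(n+\kappa)\}.$$

Both statements are proved in Appendix A.4.

### 5.2 A Gated Relay

**Theorem 4 (Tightness of the value discrepancy).** *Let $T\ge100$, $n\ge5$, $A\ge2$, $0<\rho\le1/A$, $C\ge1$ and $\alpha>0$. Put*
$$\Lambda=\left\lceil\frac{\ln(8T)}{\ln\max\{2,\min\{A,n/4\}\}}\right\rceil .$$
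*There are an environment with $A$ actions and at most $n$ privileged states, and a $C$-shift, with the following property. Take any $\rho$-exploratory behavior policy that plays action 1 with probability exactly $\rho$ after every history in the first $\lfloor T/2\rfloor$ steps. Then every choice of full-history bottleneck encoders has*
$$\mathrm{Gap}\ge\frac18\min\left\{1,\ \frac{T\sqrt{C\alpha\,(n+T\ln(1/\rho))}}{22\,\Lambda}\right\}.$$

We always have $\Lambda=O(\log T)$. If $\min\{n,A\}\ge T^c$ for a fixed $c>0$, then $\Lambda=O(1)$. In that regime, the largest multiplier that guarantees a gap of at most $\varepsilon<1/8$ is
$$\alpha=\Theta\left(\frac{\varepsilon^2}{C\,T^2\,(n+T\ln(1/\rho))}\right).$$

**Parameters.** We describe the test environment here. Appendix A.5 adds the shift and proves the theorem. Let $m$ be the largest power of two with $2m+1\le n$, and set
$$L=\lfloor T/2\rfloor,\quad N=T-L-1,\quad B=\min\{A,m\},\quad\beta=C\alpha,\quad p=\rho^L.$$
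With $R$ as in (4), put
$$\delta=\min\{R/\Lambda,\,1/N\},\qquad x^*=1-(1-\delta)^N.$$
Let $\chi_1,\dots,\chi_B\in\{\pm1\}^m$ be distinct rows of a Hadamard matrix.

**Gate.** The first half of the episode is a standard combination lock. The local state contains a flag, initially *in*. It becomes *out* permanently if any of $a_1,\dots,a_L$ differs from 1.

**Relay.** At each step $t\ge L+1$ with the flag in, the local state also shows a fresh uniform mask $\omega_t\in\{\pm1\}^m$ and a fresh uniform label $u_{t+1}\in[B]$. In these steps, actions above $B$ count as action 1. Define
$$d_t=\sigma_t\,\omega_t(j_t)\,\chi_{a_t}(j_t).$$
The privileged state $(j_t,\sigma_t)$ is fresh and uniform, except when the flag is in and $t\ge L+2$. In that case $j_t$ is still fresh and uniform, while
$$\sigma_t=\tau_t\,\omega_t(j_t)\,\chi_{u_t}(j_t),\qquad
\tau_t=\begin{cases}1&\text{with probability }\delta,\\ d_{t-1}&\text{otherwise.}\end{cases}$$

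**Reward.** The only reward is paid at step $T$. It is $(1+d_T)/2$ if the flag is in, and $\frac12+\frac{x^*}4$ if it is out.

The hidden sign gains a small bias at each step. The agent preserves the accumulated bias by repeating the label shown one step earlier, and a wrong label erases it. The encoder hides the label while the bias is small, so a local policy rarely accumulates enough bias to see the label.

**Remark 2 (Retraining can stay stuck).** The proof shows that leaving at the gate is optimal among local policies. Always playing action 2 is one such policy. Its exploratory version, which gives every other action probability $\rho$, meets the hypothesis of Theorem 4. The gap therefore occurs at a fixed point of alternating exact encoder fitting and exact policy optimization.

### 5.3 Truncated Histories

HIB encodes only the window $(s^l_{t-k},a_{t-k},\dots,s^l_t)$. One might hope that a small multiplier at least recovers the performance of the raw window. This is false.

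**Theorem 5 (Failure for every truncated window).** *For all $T\ge4$ and $\varepsilon>0$, there is an environment with a static privileged state and step-dependent action sets such that, with no shift:*

1. *A policy that reads the raw window with $k=2$ has return 1, equal to the teacher's.*
2. *For every $0\le k\le T-2$ and every $\alpha>0$, every local policy on bottleneck encoders of the length-$k$ window has return at most $\varepsilon$. The same holds if $z_t$ is the exact posterior given that window.*

The proof is in Appendix A.6. The range of $k$ is sharp, since $k=T-1$ is the full history and Theorem 2 then applies. The posterior records what the agent knows, but it omits which of those facts are about to leave the window.

## 6 Conclusion and Limitation

We determined how the modeling error and lost return of the exact bottleneck depend on its multiplier and on distribution shift. With the full history, poor exploration costs a logarithm of the density ratio, and changed randomization costs the ratio itself. With a truncated window, even lossless compression can lose almost the entire return.

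The results concern exact population minimizers and give no sample-complexity guarantee. The randomization shifts stay within the training support. Practical HIB uses surrogate losses and also sends the RL gradient into the encoder, and our lower bounds do not cover that combination.

Theorem 4 uses a large local state space, and it uses the fact that the objective of [1] is not conditioned on $s^l_t$. We have not determined the rate for the conditional objective, or whether the factor $\Lambda$ is necessary when $n$ or $A$ is small.

## A Theorems and Proofs

We write $\psi(x,\lambda)=x\ln(x/\lambda)-x+\lambda\ge0$. This function is homogeneous of degree one, and $\mathrm{KL}(b\|y)=\sum_i\psi(b_i,y_i)$ for probability vectors.

### A.1 The Optimality Conditions

Adding the constant $I(H;S)$ to the objective gives
$$J(f)=\alpha\,\mathbb E\,\mathrm{KL}(f(\cdot|H)\|q)+\mathbb E\,\mathrm{KL}(b_H\|y_Z).$$
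For a finitely supported probability measure $\nu$ on the simplex, put
$$W_\nu(h)=\sum_y\nu(y)e^{-\mathrm{KL}(b_h\|y)/\alpha},\qquad\Phi(\nu)=-\alpha\,\mathbb E\ln W_\nu(H).$$
The vectors $(W_\nu(h))_h$ form the convex hull of a compact set, so $\Phi$ attains its minimum.

Regard $q$ as placing mass $q(z)$ at $y_z$. The Gibbs variational principle gives $J(f)\ge\Phi(q)$, with equality exactly when (1) holds.

Conversely, suppose $\Phi(\nu)<\infty$. The channel $f_\nu(y|h)\propto\nu(y)e^{-\mathrm{KL}(b_h\|y)/\alpha}$ has $J(f_\nu)\le\Phi(\nu)$. Indeed, replacing its true marginal by $\nu$ and its decoded posterior by $y$ can only increase the two terms of $J$.

Hence minimizers exist, each satisfies (1), and its $q$ minimizes $\Phi$. The derivative of $\Phi((1-\epsilon)q+\epsilon\delta_y)$ at $\epsilon=0$ is therefore nonnegative, which is (2). ∎

### A.2 Proof of Theorem 1

**Step 1: a moment inequality.** Fix $z$. By (1),
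$$P(h|z)=P(h)\,e^{-\mathrm{KL}(b_h\|y_z)/\alpha}/W(h).$$
Whenever this is positive, $b_h$ is supported within the support of $y_z$. We restrict to those coordinates.

For a real vector $v$, let $y(i)=y_z(i)e^{v_i}/\langle y_z,e^v\rangle$. Then
$$\mathrm{KL}(b_h\|y_z)-\mathrm{KL}(b_h\|y)=\langle b_h,v\rangle-\ln\langle y_z,e^v\rangle\ge\langle b_h,v\rangle-\langle y_z,e^v-1\rangle.\tag{5}$$
Substituting this $y$ in (2) gives
$$\mathbb E\left[\prod_i\exp\Big(\frac{b_H(i)\,v_i-y_z(i)(e^{v_i}-1)}{\alpha}\Big)\,\Big|\,Z=z\right]\le1\qquad\text{for all }v.\tag{6}$$

**Step 2: a scalar mixture.** Fix $\lambda>0$ and put $M_v(x)=\exp(xv-\lambda(e^v-1))$. We construct a measure $\nu_\lambda$ of mass 3 such that
$$e^{\psi(x,\lambda)/2}\le\int M_v(x)\,d\nu_\lambda(v)\qquad\text{for all }x\ge0.\tag{7}$$

For $u>0$, let $x_u^+>\lambda$ solve $\psi(x,\lambda)=u$, and set $v_u^+=\ln(x_u^+/\lambda)$. For $u<\lambda=\psi(0,\lambda)$, define $x_u^-<\lambda$ and $v_u^-$ in the same way. For $u\ge\lambda$, set $v_u^-=0$.

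Wherever $x_u^\pm$ is defined, $M_{v_u^\pm}(x_u^\pm)=e^u$. The function $M_{v_u^+}$ is increasing in $x$ and $M_{v_u^-}$ is nonincreasing. Therefore
$$\mathbf 1\{\psi(x,\lambda)>u\}\le e^{-u}\big(M_{v_u^+}(x)+M_{v_u^-}(x)\big).$$
Insert this into the identity
$$e^{\psi/2}=M_0(x)+\int_0^\infty\tfrac12e^{u/2}\,\mathbf 1\{\psi>u\}\,du.$$
We obtain (7), where $\nu_\lambda$ is $\delta_0$ plus the images of the probability measure $\frac12e^{-u/2}du$ under $u\mapsto v_u^+$ and $u\mapsto v_u^-$.

**Step 3: combining coordinates.** Integrate (6) against $\bigotimes_i\nu_{y_z(i)/\alpha}$, whose mass is at most $3^n$. Applying (7) with $x=b_H(i)/\alpha$ in each coordinate proves the first claim.

The two joint laws of $(H,Z)$ share the encoder, so their relative entropy is $\mathrm{KL}(P'\|P_H)\le\kappa$. The Donsker–Varadhan inequality gives $\mathbb E_{P'}X\le\kappa+\ln\mathbb E_Pe^X$. Taking $X=\mathrm{KL}(b_H\|y_Z)/(2\alpha)$ yields (3). ∎

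### A.3 Proof of Theorem 2

**Policy shift.** Run any local policy in the training environment. Together with the encoders, it is a history-dependent policy. In the likelihood ratio of $H_t$ against the behavior policy, the environment factors cancel. The ratio is thus at most $\rho^{-(t-1)}$, and (3) gives
$$\mathbb E\,\mathrm{KL}(b_{H_t}\|y_{Z_t})\le e_0:=2\alpha\big(n\ln3+T\ln(1/\rho)\big).$$

**Randomization shift.** Write $b^w=wb/\langle w,b\rangle$. The test posterior is $b_h^w$. The test law of $(H_t,Z_t)$ has density $\langle w,b_h\rangle$ against its training law under the same policy. On pairs that occur in testing, $y_z^w$ is well defined because the support of $y_z$ contains that of $b_h$.

Direct expansion gives
$$\langle w,b\rangle\,\mathrm{KL}(b^w\|y^w)+\psi(\langle w,b\rangle,\langle w,y\rangle)=\sum_iw_i\,\psi(b_i,y_i)\le C\,\mathrm{KL}(b\|y).$$
Writing $\mathbb E_w$ for test expectation, we get $\mathbb E_w\,\mathrm{KL}(b^w_{H_t}\|y^w_{Z_t})\le Ce_0$.

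**Return.** Let $Q_t(s^l,b,a)$ be the best history-dependent return from step $t$, given local state $s^l$, privileged state distributed as $b$, and first action $a$. It is a maximum of functions $\langle b,v\rangle$ with $v\in[0,1]^n$, so it is 1-Lipschitz in total variation.

Choose the local policy $\pi$ that maximizes $Q_t(s_t^l,y^w_{z_t},\cdot)$. The performance difference identity [18] and Pinsker's inequality give
$$\begin{aligned}
V_w^*-V_w^\pi&=\sum_t\mathbb E_w\Big[\max_aQ_t(s^l_t,b^w_{H_t},a)-Q_t(s^l_t,b^w_{H_t},a_t)\Big]\\
&\le2\sum_t\mathbb E_w\,\mathrm{TV}(b^w_{H_t},y^w_{Z_t})\le T\sqrt{2Ce_0}.
\end{aligned}$$
This is the stated bound. ∎

### A.4 Proofs of Lemma 1 and Theorem 3

**Proof of Lemma 1.** Every $y_z$ has full support. For a fixed $z$, define
$$\ell=\frac{\mathrm{KL}(\bar b\|y_z)}\beta,\qquad\varphi_j=\frac12\ln\frac{y_z(j,+)}{y_z(j,-)},\qquad g=\frac x{m\beta}\sum_j\xi_j\varphi_j .$$
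Formula (1) says that $f_{x,\xi}(z)\propto q(z)e^{g-\ell}$. The normalizing constant differs from 1 by at most $\sum_zq(z)|e^{g-\ell}-1|$, so
$$\mathrm{TV}(f_{x,\xi},q)\le\sum_zq(z)\,|e^{g-\ell}-1|.$$

Apply (2) with $y=\bar b$, keeping only histories whose posterior is $\bar b$. This gives $\sum_zq(z)e^{-\ell}\ge1-p$. By Jensen's inequality,
$$\sum_zq(z)\sqrt{1-e^{-\ell}}\le\sqrt p .$$
It therefore suffices to prove, for every $z$, that
$$\mathbb E_\xi|e^{g-\ell}-1|\le5p^{-1/4}\sqrt{1-e^{-\ell}}.\tag{8}$$
We use the following consequence of the chain rule for relative entropy:
$$\frac1m\sum_j\ln\cosh\varphi_j\le\beta\ell.\tag{9}$$

*Case 1: $x^2\le\beta m/4$.* For $a\ge0$ we have $\ln\cosh(a\varphi)\le\max\{a,a^2\}\ln\cosh\varphi$. For $a\le1$ this follows from convexity. For $a\ge1$ it follows from concavity of $s\mapsto\ln\cosh\sqrt s$.

Take $a=2x/(m\beta)$. Since $x\le\frac12$ and $x^2\le\beta m/4$, we have $m\beta\max\{a,a^2\}\le1$. By (9),
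$$\ln\mathbb E_\xi e^{2g}=\sum_j\ln\cosh(a\varphi_j)\le\ell.$$
Also $\mathbb E_\xi e^g\ge1$, because $g$ has mean zero. Hence
$$\mathbb E_\xi(e^{g-\ell}-1)^2\le e^{-\ell}-2e^{-\ell}+1=1-e^{-\ell},$$
which implies (8).

*Case 2: $x^2\le\beta\eta$, where $\eta=\ln(1/p)/12$.* For $s\in[0,1]$, the convex conjugate of $\ln\cosh$ at $s$ is the divergence of Bernoulli$(\frac{1+s}2)$ from Bernoulli$(\frac12)$, which is at most $s^2$. Thus $s|\varphi|\le\ln\cosh\varphi+s^2$.

Take $s=\min\{1,\sqrt{\beta\ell}\}$ and use (9). This gives $\frac1m\sum_j|\varphi_j|\le2\sqrt{\beta\ell}+\beta\ell$, and so
$$|g|\le2\sqrt{\eta\ell}+\ell/2 .$$
It follows that $g-\ell\le2\eta$ always, and that $|g-\ell|\le(2\sqrt\eta+2)\sqrt\ell$ when $\ell\le1$.

Now use $|e^v-1|\le e^{\max\{v,0\}}\min\{1,|v|\}$ and $\min\{1,\ell\}\le2(1-e^{-\ell})$:
$$|e^{g-\ell}-1|\le\sqrt2\,(2\sqrt\eta+2)\,e^{2\eta}\sqrt{1-e^{-\ell}}\le5e^{3\eta}\sqrt{1-e^{-\ell}}.$$
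Since $e^{3\eta}=p^{-1/4}$, this proves (8). ∎

**Proof of Theorem 3.** Take $m=\lfloor n/2\rfloor\ge n/3$, $\beta=\alpha$ and $p=e^{-\kappa}$. With probability $1-p$, the history is blank and the posterior is $\bar b$. Otherwise the history is a uniform $\xi$ and the posterior is $b_{R,\xi}$. Let $P'$ be uniform on the vectors $\xi$, so that $\mathrm{KL}(P'\|P_H)=\kappa$.

We have $\mathrm{TV}(b_{R,\xi},b_{R,-\xi})=R$. If $Z$ were independent of $\xi$, the event $\mathrm{TV}(b_{R,\xi},y_Z)\ge R/2$ would therefore have probability at least $\frac12$. By Lemma 1, its actual probability is at least $\frac12-5e^{-3}>\frac14$.

Pinsker's inequality bounds the expected KL error below by $R^2/8$. Finally, $R^2\ge\min\{\frac14,\alpha(n+\kappa)/24\}$. ∎

### A.5 Proof of Theorem 4

**Step 1: the shift.** To form the training environment, add one privileged state $\varnothing$. With probability $1-1/C$, the privileged state starts at $\varnothing$ and stays there, and the reward is zero. Local states evolve exactly as before. Set $w(\varnothing)=0$ and $w=C$ elsewhere. The test environment is then the one in Section 5.2.

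Local transitions never depend on the privileged state. So $(H_t,Z_t)$ is independent of the event $s_t^p=\varnothing$, and
$$I(Z_t;s^p_t)=\tfrac1C\,I(Z_t;s_t^p\mid s_t^p\ne\varnothing).$$
The bottleneck encoders with multiplier $\alpha$ in training are therefore exactly those with multiplier $\beta=C\alpha$ in the test environment. We work there from now on.

**Step 2: posteriors.** When the flag is out, the posterior is $\bar b$. When it is in and $t\ge L+2$, put $x_t=\mathbb E[\tau_t|H_t]$. The index $j_t$ is uniform and independent of $(\tau_t,H_t)$. The posterior is thus $b_{x_t,\xi_t}$, where $\xi_t=\omega_t\chi_{u_t}$ coordinatewise.

Orthogonality of the rows gives $\mathbb E[d_t|H_t,a_t]=x_t\mathbf 1\{a_t=u_t\}$. Masks and labels are fresh, and $d_{L+1}$ has conditional mean zero. Hence
$$x_{L+2}=\delta,\qquad x_{t+1}=\delta+(1-\delta)\,x_t\,\mathbf 1\{a_t=u_t\}.\tag{10}$$
In particular, $0\le x_t\le x^*<1$. Passing the gate and always playing $a_t=u_t$ earns $\frac12+\frac{x^*}2$. Since $N\delta\le1$, we have $x^*\ge1-e^{-N\delta}\ge N\delta/2$.

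The behavior policy passes the gate with probability $p=\rho^L$. So Lemma 1 applies at every step $t\ge L+2$. Let $q_t$ denote the output law of the encoder at that step.

**Step 3: a reference run.** Fix a local policy that passes the gate with positive probability, and condition on passing. In a *reference run*, replace $z_t$ by an independent draw from $q_t$ for all $t\ge L+2$.

In this run, $a_t$ depends only on $(\omega_t,u_{t+1})$ and fresh randomness. So $u_t$ is independent of $a_t,\dots,a_T$ and $u_{t+1},\dots,u_T$ jointly. Reading time backwards, the indicators $\mathbf 1\{a_t=u_t\}$ for $t\ge L+2$ are independent Bernoulli$(1/B)$ variables.

By (10), $x_t\le\delta(1+i)$, where $i$ is the number of consecutive matches ending at step $t-1$. We have $R\ge\Lambda\delta$. Also $B\ge\max\{2,\min\{A,n/4\}\}$, so $B^\Lambda\ge8T$. Using $N\ge49$, we obtain
$$P_{\rm ref}\big(\max_tx_t>R\big)\le NB^{-\Lambda}\le\tfrac18,\qquad
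\mathbb E_{\rm ref}\,x_T\le2\delta\le\frac{4x^*}N\le\frac{x^*}8 .$$

**Step 4: coupling.** Give the actual and reference runs the same masks, labels and action randomness. While they agree, couple their values of $z_t$ maximally.

Given the past through $a_{t-1}$, the values $x_t$ and $u_t$ are fixed and $\omega_t$ is fresh. Thus $\xi_t$ is uniform. By Lemma 1, the probability that the first disagreement occurs at step $t$ with $x_t\le R$ is at most $5p^{1/4}$.

For $T\ge100$ we have $2^{L/4}\ge20T$. Since $p\le2^{-L}$ and $N\le T/2$, it follows that $5Np^{1/4}\le\frac18$. Together with Step 3, the runs disagree with probability at most $\frac14$. In the actual run, therefore,
$$\mathbb E\,x_T\le\frac{x^*}8+\frac{x^*}4=\frac{3x^*}8 .$$

Conditional on passing the gate, the local policy earns at most $\frac12+\frac{3x^*}{16}$. This is less than the reward for leaving. The best local return is thus $\frac12+\frac{x^*}4$, and
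$$\mathrm{Gap}\ge\frac{x^*}4\ge\frac{N\delta}8=\frac18\min\Big\{1,\frac{NR}\Lambda\Big\}.$$

**Step 5: constants.** If $R=\frac12$, the minimum equals 1, because $\Lambda\le\lceil\log_28T\rceil\le N/2$.

Otherwise $R^2=\beta M$ with $M=\max\{m/4,\ L\ln(1/\rho)/12\}$. Since $n\le4m$ and $T\le3L$, we have $n+T\ln(1/\rho)\le52M$. The theorem follows from $N\ge T/3$ and $3\sqrt{52}<22$. ∎

### A.6 Proof of Theorem 5

**Environment.** Choose an integer $M\ge2$ with $2/(M-1)\le\varepsilon$, and put $D=M^{T-3}$. The privileged state is a table $X$, uniform on $[MD]^D$ and fixed during the episode.

- At each step $i\le T-2$ there is a single action. The local state shows an independent uniform set $E_i\subseteq[D]$ of size $M^{T-2-i}$, together with the entries $X|_{E_i}$.
- At step $T-1$ the local state is blank, and the agent chooses an index $J\in[D]$.
- At step $T$ the local state shows $J$. The agent names a value and receives reward 1 if it equals $X_J$.

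A raw window with $k=2$ contains the single entry shown at step $T-2$ during both decisions. Choosing and reporting that entry earns 1.

**The choice of index.** Fix $1\le k\le T-2$. The indices visible at the two decisions are
$$U=\bigcup_{i=T-1-k}^{T-2}E_i,\qquad U'=\bigcup_{i=T-k}^{T-2}E_i .$$
The set sizes decrease geometrically, so $|U'|\le|U|/(M-1)$.

No choices are made before step $T-1$. Under every behavior policy, the window posterior at that step is therefore uniform over the tables that agree with $X|_U$. By (1), the law of $z_{T-1}$, and hence that of $J$, depends on the window only through $(U,X|_U)$. The same is true when $z_{T-1}$ is the exact posterior.

Given $(U,X|_U)$, the set $U'$ is independent of $J$, and its law is invariant under permutations of $U$. Hence $P(J\in U')\le1/(M-1)$. For $k=0$ this holds with $U'$ empty.

**The final answer.** Whatever the encoder at step $T$, the answer has the form $g(J,Y,\zeta)$. Here $Y$ consists of the clues still in the window, and $\zeta$ is independent randomness. For each fixed $j$, the entry $X_j$ is uniform given $(Y,\zeta)$ on the event $j\notin U'$. A union bound gives
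$$P(J\notin U',\ \text{answer correct})\le\sum_{j=1}^DP\big(j\notin U',\ g(j,Y,\zeta)=X_j\big)\le\frac1M .$$
The return is at most $\frac1{M-1}+\frac1M\le\varepsilon$. ∎
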